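\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hmu}{\widehat{\bm{\mu}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact Minimax Regret of Online Window and Kernel Selection\\ for Portfolio Management}
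\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what online aggregation of rolling portfolio strategies can guarantee
against the best portfolio in hindsight. Each expert fits a portfolio to past returns weighted
by a forgetting kernel, such as a sliding window. For every finite family of kernels, we show
that the minimax regret per period, for long memories and many assets, equals the value of an
explicit infinite linear program. Constant aggregation weights attain this value, with turnover
costs and switching comparators. No aggregation rule does better, even if it knows the future.
The value is zero if and only if some subfamily of kernels solves a system of renewal equations.
Hence exponential and power-law forgetting are Hannan consistent, while no finite family of
finite-memory kernels is. For sliding windows the regret approaches the whole range of returns,
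and $O(n^2)$ assets suffice to defeat any $n$ window sizes. Finally, with $m$ assets, the best
regret of an arbitrary function of $J$ long, equally spaced moving averages is of order
$\min\{1,\sqrt{(\log m)/J}\}$ per period.
\end{abstract}

\section{Introduction}

A rolling portfolio strategy must decide how to weight its past. Sliding windows are the usual
choice, and the selection of their length has a long history in econometrics; see, e.g.,
\citet{pesaran2007} and \citet{inoue2017}. \citet{giraitis2013} treat more general decaying
weights. A recent approach runs several memories in parallel and combines them online.
\citet{drobac2026} do so for window lengths, and \citet{wang2026} for exponential forgetting
rates. \citet{liu2026} combine sliding-window mean-variance portfolios by Fixed Share, and prove
that the aggregate tracks the best sequence of windows after paying for its own turnover.

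A guarantee relative to the best window is useful only if some window is good. An investor would
rather have a guarantee relative to the best asset or portfolio, a regret that \citet{liu2026}
measure in experiments but do not bound. We ask which families of memories give such a guarantee,
and how much online selection adds to it.

The closest results concern particular memories. Following \citet{zapechelnyuk2008},
\citet{schneider2024} show that a mean-based learner run on one sliding window can be forced to
regret $1/18-o(1)$ per period with two actions. They extend linear regret to every stationary
symmetric function of the window. They also show that averaging over \emph{all} window lengths up
to $M$ gives regret $O(\sqrt{(\log m)/M})$ per period. Exponential forgetting is known to be
compatible with vanishing regret \citep{kapralov2011,jacobsen2024,wang2026}. We know of no exact
worst-case regret for a general kernel, and of no criterion that says when a family of kernels
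has no regret.

Our main contribution settles both questions. To each finite family $\cH$ of kernels we attach a
number $D(\cH)\in[0,1]$, the value of a linear program. Theorem~\ref{thm:main} shows that
$D(\cH)$ is the minimax regret per period of the two-level framework. It is attained by
aggregation weights fixed before any data are seen, so online selection adds nothing to the
leading term of the worst-case guarantee. Theorem~\ref{thm:renewal} classifies the families with
$D(\cH)=0$. Theorems~\ref{thm:windows} and~\ref{thm:readout} show that sliding windows are
rescued neither by a careful choice of sizes nor by nonlinear processing of their averages.

For one kernel, the class that emerges is classical. Up to normalization, it consists of the
nonincreasing standard $p$-functions of \citet{kingman1972}, which are completely positive kernels
in the sense of \citet{clement1981}. A related sign condition on an inverse filter appears in the
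stability theory of monotone feedback \citep{zames1968,willems1968}. Our passage from a maximum
principle to a L\'evy measure follows the pattern of \citet{courrege1966}. The new results are the
exact regret, its attainment by constant weights, and the equivalence between no regret and
renewal structure for families of kernels.

\section{Problem Formulation}

Consider $m\ge2$ assets with return vectors $\y(t)$, $t\ge1$, and the portfolio set
$\cW:=\{\w\in\R_+^m:\w^\top\mathbf 1=1\}$. Returns lie in a bounded interval, which we map
affinely onto $[0,1]$. The loss $\ell(\w,\y)\in[0,1]$ is convex in $\w$ and $G$-Lipschitz in $\w$
for the $\ell_1$ norm. After rescaling, this covers quadratic utility, and logarithmic utility
when price relatives are bounded away from zero. All lower bounds use the
\emph{profit-and-loss (PnL) loss} $\ell(\w,\y)=1-\w^\top\y$.

\subsection{Forgetting Kernels and Kernel Experts}

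A \emph{kernel} is a bounded, nonincreasing, right-continuous probability density on $[0,\infty)$
with finite mean. Let $\cH=\{H_1,\dots,H_n\}$ be a family of distinct kernels, and put
\[
B:=\max_jH_j(0),\qquad \bar s:=\max_j\int_0^\infty sH_j(s)\,ds .
\]
An integer \emph{scale} $N$ sets the number of periods in one unit of kernel time. Expert $j$
uses the weights and the rolling mean
\[
h_{j,k}:=\int_{(k-1)/N}^{k/N}H_j(s)\,ds,\qquad
\hmu_j(t):=\sum_{k=1}^{t-1}h_{j,k}\,\y(t-k).
\]
The uniform density on $[0,j)$ gives the sliding window of $jN$ periods.

Our upper bounds use the experts
\begin{equation}\label{eq:expert}
\w_j(t):=\arg\min_{\w\in\cW}\ \sum_{k=1}^{t-1}h_{j,k}\,\ell(\w,\y(t-k))+\rho\,\Omega(\w),
\end{equation}
where $\rho>0$ and $\Omega(\w):=\sum_aw_a\log(mw_a)\in[0,\log m]$. Recall that $\Omega$ is
$1$-strongly convex for the $\ell_1$ norm. Our lower bounds cover a larger class, similar to the
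mean-based learners in \citet{schneider2024}.

\begin{definition}[Greedy Experts]
Expert $j$ is \emph{$\gamma$-greedy} if
$\hmu_j(t)^\top\w_j(t)\ge\max_a\widehat\mu_{j,a}(t)-\gamma$ for every $t$.
Its portfolio is otherwise arbitrary.
\end{definition}

\begin{remark}[Mean-Variance Experts]
Under the PnL loss, \eqref{eq:expert} is $(\rho\log m)$-greedy. The expert of \citet{liu2026}
maximizes $\hmu_j^\top\w-\frac12\w^\top\widehat\Sigma_j\w-c\|\w-\w_j(t-1)\|_1$, where
$\widehat\Sigma_j$ is the sample covariance. Suppose raw returns lie in an interval of length
$\delta$. Comparison with the asset of largest mean shows that, once its window is full, this
expert is $(\delta/4+2c/\delta)$-greedy in normalized units. This equals $\sqrt{2c}$ at
$\delta=\sqrt{8c}$. Our lower bounds therefore apply to it when $c$ is small enough.
\end{remark}

\subsection{Tracking Regret against Portfolios}

Aggregation weights $\q(t)$ in the simplex $\Delta_n$ produce the portfolio
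$\hw(t):=\sum_jq_j(t)\w_j(t)$. All strategies start from a common portfolio $\w_0$, and the cost
rates satisfy $0\le c(t)\le c$. Let $\mathcal U_{T,K}$ be the set of sequences in $\cW^T$ with at
most $K$ switches. Define
\[
R^c(T,K):=\sum_{t=1}^T\Big[\ell(\hw(t),\y(t))+c(t)\|\hw(t)-\hw(t-1)\|_1\Big]
-\min_{\uu\in\mathcal U_{T,K}}\sum_{t=1}^T\ell(\uu_t,\y(t)).
\]
Write $R_j^c(T,K)$ for the same quantity with $\w_j$ in place of $\hw$. The comparator trades for
free, which strengthens our upper bounds. Our lower bounds hold already for $c=0$ and $K=0$.

\subsection{Regret Minimization Problem}

We study the regime $1\ll N\ll T$. Here the memories are long enough to average out noise, but
the experts do forget within the horizon.

\begin{problem}[Minimax Regret of a Kernel Family]
Given $\cH$, find the smallest regret per period that an aggregation of its experts can guarantee
as $N\to\infty$ and $N/T\to0$, for every number of assets.
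\end{problem}

\begin{definition}[Hannan Consistency of a Family]
The family $\cH$ is \emph{Hannan consistent} if, for every $m$, there are scales $N(T)\to\infty$
with $N(T)=o(T)$, $\gamma(T)$-greedy experts with $\gamma(T)\to0$, and aggregation rules such
that, under the PnL loss,
\[
\limsup_{T\to\infty}\ \sup_{\y}\ \frac{R^0(T,0)}{T}\le0 .
\]
The aggregation weights may depend on the whole return sequence, including the future.
\end{definition}

\section{Theoretical Results}

\subsection{The Exact Minimax Regret}

For a bounded continuous function $f$, define
\[
A_jf(s):=\int_0^\infty H_j(u)f(s+u)\,du .
\]
Let $C[0,\infty]$ denote the continuous functions on $[0,\infty)$ with a finite limit at infinity.
For $z=(z_1,\dots,z_n)\in C[0,\infty]^n$, put $\theta_j(z):=A_jz_j(0)$. Let $\cZ$ be the convex set
of those $z$ with $0\le z_i\le1$ and
\begin{equation}\label{eq:feasible}
A_jz_i(s)\le\theta_j(z)\qquad\text{for all $i,j$ and all $s\ge0$.}
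\end{equation}
One may read $z_i(s)$ as the return, $s$ time units ago, of the asset that expert $i$ holds now.
Then \eqref{eq:feasible} says that no asset ever scores higher, under kernel $j$, than the one
expert $j$ holds.

\begin{definition}[Defect]
The \emph{defect} of $\cH$ is
\[
D(\cH):=\sup_{z\in\cZ}\Big[\min_j\theta_j(z)-\max_iz_i(0)\Big].
\]
\end{definition}

Constant $z$ are feasible, so $0\le D(\cH)\le1$. The pairs $(\theta(z),z(0))$ form a bounded convex
subset of $\R^{2n}$. By the minimax theorem, there are $\bm\pi,\q^*\in\Delta_n$, depending only on
$\cH$, with
\begin{equation}\label{eq:dual}
\sum_j\pi_j\theta_j(z)-\sum_iq_i^*z_i(0)\le D(\cH)\qquad\text{for all }z\in\cZ .
\end{equation}
Write $H^s(u):=H(u-s)$ for $u\ge s$, and $H^s(u):=0$ for $u<s$. By monotonicity,
\begin{equation}\label{eq:shift}
\|H_j-H_j^s\|_{L^1}=2\int_0^sH_j\le2\min\{1,Bs\}.
\end{equation}

\begin{lemma}[A Strictly Feasible Point]\label{lem:strict}
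There is $\psi\in\cZ$ with every $\psi_i$ strictly decreasing and with
$A_j\psi_i(0)<\theta_j(\psi)$ for all $i\ne j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}[Exact Minimax Regret]\label{thm:main}
Let $\cH$ be any finite family of kernels, and write $D=D(\cH)$.

\emph{(i) Constant weights attain $D$.} Use the experts \eqref{eq:expert} with
$\rho=\sqrt{BG(G+2c)/(2N\log m)}$, and set $\q(t)\equiv\q^*$. For all $m,N,T,K$ and every return
sequence,
\begin{equation}\label{eq:upper}
R^c(T,K)\le\sum_jq_j^*R_j^c(T,K)
\le DT+T\sqrt{\frac{8BG(G+2c)\log m}{N}}+(K+2)\bar sN+2c .
\end{equation}

\emph{(ii) No aggregation beats $D$.} For every $\eps>0$ there are $m_0,N_0,P$ and $\gamma>0$,
depending only on $\cH$ and $\eps$, with the following property. For all $m\ge m_0$ and
$N\ge N_0$, there is a return sequence in which one asset has a constant return $y_*$ and all
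$\gamma$-greedy experts satisfy
\[
\w_j(t)^\top\y(t)\le y_*-D+\eps\qquad\text{for every $j$ and every }t>PN .
\]
Hence, under the PnL loss, every choice of aggregation weights has
$R^c(T,0)\ge(D-\eps)T-2PN$.
\end{theorem}

\begin{proof}
\emph{Part (i).} We evaluate each expert's portfolios on lagged data, and show that the time
averages form a point of $\cZ$.

Put $S:=T/N$. For $1\le t\le T$ and $\tau\in[(t-1)/N,t/N)$, let $g(\tau,\w):=1-\ell(\w,\y(t))$.
Let $g(\tau,\cdot):=0$ for $\tau\notin[0,S)$. For $\tau\in\R$, define
\[
X_j(\tau,\w):=\int_0^\infty H_j(u)\,g(\tau-u,\w)\,du,\qquad
\Phi_j(\tau):=\max_{\w\in\cW}\big[X_j(\tau,\w)-\rho\,\Omega(\w)\big]\ge0,
\]
and let $\vv_j(\tau)$ be the maximizer. Then $\w_j(t)=\vv_j((t-1)/N)$. By \eqref{eq:shift}, the
function $X_j(\tau,\cdot)-X_j(\tau',\cdot)$ is $2BG|\tau-\tau'|$-Lipschitz. Strong concavity
therefore gives
\begin{equation}\label{eq:lip}
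\|\vv_j(\tau)-\vv_j(\tau')\|_1\le2BG|\tau-\tau'|/\rho .
\end{equation}

For $\tau\le0$, the portfolio $\vv_j(\tau)$ is uniform. For $\tau\ge S$, comparison with the
uniform portfolio gives $\rho\,\Omega(\vv_j(\tau))\le\int_{\tau-S}^\infty H_j$. Thus $\vv_j(\tau)$
tends to the uniform portfolio as $\tau\to\infty$, and
\[
0\le r_j:=\frac\rho S\int_\R\Omega(\vv_j(\tau))\,d\tau\le r:=\rho\log m+\frac{\bar s}{S}.
\]
Define
\[
\zeta_i(s):=\frac1S\int_\R g(\tau-s,\vv_i(\tau))\,d\tau
=\frac1S\int_0^Sg(\tau,\vv_i(\tau+s))\,d\tau .
\]
Then $\zeta_i\in C[0,\infty]$ and $0\le\zeta_i\le1$. Fubini's theorem and the definition of
$\Phi_j$ yield
\begin{align*}
A_j\zeta_i(s)-r_i
&=\frac1S\int_\R\big[X_j(\tau-s,\vv_i(\tau))-\rho\,\Omega(\vv_i(\tau))\big]\,d\tau\\
&\le\frac1S\int_\R\Phi_j(\tau)\,d\tau=A_j\zeta_j(0)-r_j .
\end{align*}
Hence $z_i:=(\zeta_i-r_i+r)/(1+r)$ defines a point of $\cZ$. Apply \eqref{eq:dual} to it. Since
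$r_i\ge0$ and $D\le1$,
\begin{equation}\label{eq:key}
\min_j\int_\R\Phi_j(\tau)\,d\tau-\sum_iq_i^*\int_0^Sg(\tau,\vv_i(\tau))\,d\tau\le S(D+r).
\end{equation}

View a comparator in $\mathcal U_{T,K}$ as a step function $\uu(\tau)$ on $[0,S)$. It has at most
$K+1$ intervals of constancy. On each such interval $I$, we have
$\int_Ig(\tau-s,\uu)\,d\tau\ge\int_Ig(\tau,\uu)\,d\tau-s$. Averaging over $s$ with density $H_j$
gives
\[
\int_\R\Phi_j\ge\int_0^SX_j(\tau,\uu(\tau))\,d\tau-S\rho\log m
\ge\int_0^Sg(\tau,\uu(\tau))\,d\tau-(K+1)\bar s-S\rho\log m .
\]
Combine this with \eqref{eq:key} and multiply by $N$:
\[
N\sum_iq_i^*\int_0^S\big[g(\tau,\uu(\tau))-g(\tau,\vv_i(\tau))\big]\,d\tau
\le DT+2T\rho\log m+(K+2)\bar sN .
\]
By \eqref{eq:lip}, replacing $\vv_i(\tau)$ with $\w_i(t)$ costs at most $BG^2/(\rho N)$ per period.
The turnover is at most $2BG/(\rho N)$ per period, except in the first period, where it is at most
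$2$. Substituting $\rho$ gives the second inequality in \eqref{eq:upper}. The first follows from
convexity of the loss and of the norm.

\emph{Part (ii).} We turn a nearly optimal $z$ into a market. It suffices to prove the claim with
$8\eps$ in place of $\eps$. We may assume $8\eps<D$, since otherwise zero returns will do.

Choose $z^0\in\cZ$ and a small $\lambda>0$ such that $z:=(1-\lambda)z^0+\lambda\psi$ satisfies
$\min_j\theta_j-\zeta>D-\eps$. Here $\psi$ comes from Lemma~\ref{lem:strict},
$\theta_j:=\theta_j(z)$, and $\zeta:=\max_iz_i(0)$. Choose $s_0\in(0,1)$ with
$z_i\le\zeta+\eps$ on $[0,s_0]$ for all $i$. Each $A_j\psi_i$ is strictly decreasing, so there is
$\beta\in(0,\eps)$ with
\[
A_jz_i(s)\le\theta_j-7\beta\qquad\text{for all $i,j$ and all }s\ge s_0 .
\]
Take a positive integer $P$ with $\int_P^\infty H_j\le\beta$ for all $j$. Let $f_i$ be
$2P$-periodic, with $f_i(\tau)=z_i(-\tau)$ on $[-P,0]$ and $f_i=0$ on $(0,P)$. The functions
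$x_{ji}(\tau):=\int_0^PH_j(u)f_i(\tau-u)\,du$ are $2B$-Lipschitz, and
\begin{equation}\label{eq:peak}
x_{jj}(0)\ge\theta_j-\beta,\qquad
x_{ji}(-s)\le A_jz_i(s)\le\theta_j-7\beta\quad\text{for }s_0\le s\le P .
\end{equation}

Fix a finite grid of mesh at most $\beta/(2B)$ in $\R/2P\mathbb Z$. For each $i$ and each grid
point $\varphi$, create an asset with returns $f_i(t/N+\varphi)$, and call $t/N+\varphi$ its
phase. Add one asset with constant return $y_*:=\min_j\theta_j-5\beta\ge0$. This gives $m_0$
assets. Any further assets have return zero.

Each $f_i$ is periodic and piecewise continuous. So for all large $N$ and all $t>PN$, the $j$th
rolling mean of a shifted copy of $f_i$ is within $2\beta$ of $x_{ji}$ at its phase. Here one
$\beta$ covers the kernel tail and the other covers the Riemann sum. At each such time, some copy
of $f_j$ has phase within $\beta/(2B)$ of zero. Its $j$th rolling mean is at least
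$\theta_j-4\beta$.

By \eqref{eq:peak}, every copy with phase in $[-P,-s_0]$ has $j$th rolling mean at most
$\theta_j-5\beta$. So does the constant asset. With $\gamma:=\eps\beta$, a $\gamma$-greedy expert
puts total weight at most $\eps$ on these assets. Every other asset has current return at most
$\zeta+\eps$. Therefore $\w_j(t)^\top\y(t)\le\zeta+2\eps\le y_*-D+8\eps$.
\end{proof}

\begin{remark}[What Online Selection Adds]
By \eqref{eq:upper}, on every return sequence some single expert meets the bound. Thus any
aggregation rule with $o(T)$ cost-sensitive regret against the best expert also attains $D$ per
period. This includes the rules of \citet{liu2026}. Such rules may gain on particular markets,
but by part (ii) they cannot lower $D$.
\end{remark}

\subsection{Renewal Families and Asymptotic No-Regret}

Associate with $H_i$ the probability measure $F_i$ on $(0,\infty)$ given by
$F_i((u,\infty))=H_i(u)/H_i(0)$. It describes the ages at which the kernel discards weight.
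Writing $A_if(s)=H_i(0)\int\!\int_s^{s+v}f(u)\,du\,F_i(dv)$ shows that, for bounded continuous $f$,
\begin{equation}\label{eq:deriv}
(A_if)'(s)=H_i(0)\Big[\int f(s+v)\,F_i(dv)-f(s)\Big].
\end{equation}

\begin{definition}[Renewal Family]
A nonempty subfamily $\{H_i\}_{i\in\mathcal S}$ is a \emph{renewal family} if, for every
$i\in\mathcal S$, the measure $F_i$ has the density
\begin{equation}\label{eq:renewal}
-\frac{H_i'}{H_i(0)}=H_i+\sum_{j\in\mathcal S}\int_{[0,\infty)}\big(H_i-H_j^s\big)\,\nu_{ij}(ds).
\end{equation}
Here the $\nu_{ij}$ are nonnegative measures, finite for $i\ne j$, with
$\int\min\{1,s\}\,\nu_{ii}(ds)<\infty$.
\end{definition}

The integrals converge in $L^1$ by \eqref{eq:shift}. The choice $\nu=0$ gives the exponential
kernels.

\begin{theorem}[Classification of Consistent Families]\label{thm:renewal}
For a finite family $\cH$, the following are equivalent:
\begin{enumerate}
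\item[(a)] $\cH$ is Hannan consistent.
\item[(b)] $D(\cH)=0$.
\item[(c)] $\cH$ contains a renewal family.
\end{enumerate}
When they hold, the strategy of Theorem~\ref{thm:main}(i) with $N=\lceil(T/(K+2))^{2/3}\rceil$
satisfies $R^c(T,K)=O(T^{2/3}(K+1)^{1/3})$ for $K<T$. The implied constant depends only on
$\cH,m,G,c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus a family has one of two behaviors. Either constant weights give no cost-sensitive tracking
regret, for every admissible loss and every budget $K=o(T)$. Or there is a market in which, after
an initial stretch, every expert trails the risk-free asset by a fixed amount in every period.

\begin{corollary}[Forgetting Cannot Be Faster than Exponential]\label{cor:tail}
Every Hannan consistent family contains a kernel with $H(s)\ge C^{-1}e^{-Cs}$ for some $C>0$ and
all $s\ge0$. In particular, no finite family of compactly supported or half-Gaussian kernels is
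Hannan consistent.
\end{corollary}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}[Defect of One Kernel]\label{prop:single}
Every kernel $H$, with its associated measure $F$, satisfies
\[
\sup_{b>0}\Big[\frac{H(b)}{H(0)}-\int_b^\infty H\Big]\le D(\{H\})
\le\sup_{E\ \mathrm{Borel}}\Big[\int_EH-F(E)\Big].
\]
If $H$ is log-concave, both bounds are equalities.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Regret Bounds for Sliding Windows}

Theorem~\ref{thm:main} lets the memories grow on a common scale. For sliding windows we can drop
this restriction and bound the number of assets. The sizes below may be arbitrarily close together
or far apart.

\begin{theorem}[Any $n$ Windows]\label{thm:windows}
Let $\mathcal N$ be any set of $n$ positive integer window sizes, measured in periods. Let
$0<\eps\le1/2$ and $m\ge19n^2/\eps$. There is a periodic return sequence on which every
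aggregation of $\gamma$-greedy window experts, with $\gamma\le\eps^3/(432n^2)$, has PnL regret
\[
\liminf_{T\to\infty}R^c(T,0)/T\ge1-\eps .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

One might instead give up greedy experts and use moving-average crossovers, or any other function
of the averages. Let $\hmu_j(t)$ be the mean over the last $jN$ periods, for $1\le j\le J$. Under
the PnL loss, define
\[
V(m,J,N):=\limsup_{T\to\infty}\ \inf_{\phi}\ \sup_{\y}\ \frac{R^c(T,0)}{T},
\]
where the infimum is over all Borel rules $\hw(t)=\phi_t(\hmu_1(t),\dots,\hmu_J(t))\in\cW$.

\begin{theorem}[Arbitrary Functions of Moving Averages]\label{thm:readout}
There is an absolute constant $C$ such that, for all $m\ge2$, $J\ge1$, $c\le1$, and all $N$ that
are sufficiently large in terms of $m$ and $J$,
\[
C^{-1}\min\Big\{1,\sqrt{\tfrac{\log m}{J}}\Big\}\le V(m,J,N)
\le C\min\Big\{1,\sqrt{\tfrac{\log m}{J}}\Big\}.
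\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

A rule that sees all $JN$ returns can achieve $O(\sqrt{(\log m)/(JN)})$ without costs
\citep{schneider2024}. Reducing those returns to $J$ averages loses the entire benefit of $N$.
The upper bound in Theorem~\ref{thm:readout} adapts their averaging over restarts; the lower bound
is the new part.

\section{Illustrative Examples}

\subsection{Single Kernels}

Table~\ref{tab} evaluates Proposition~\ref{prop:single} for common log-concave kernels. The
truncated exponential shows that a hard cutoff does little harm after enough exponential decay.

\begin{table}[htbp]
\centering
\caption{Minimax regret per period of one kernel, as a fraction of the range of returns.}
\label{tab}
\begin{tabular}{lll}
\toprule
Kernel & $H(s)$, up to normalization & $D(\{H\})$\\
\midrule
Sliding window & $1$ on $[0,1)$ & $1$\\
Epanechnikov & $1-s^2$ on $[0,1)$ & $\approx0.440$\\
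Half-Gaussian & $e^{-s^2/2}$ & $\approx0.302$\\
Triangular & $1-s$ on $[0,1)$ & $1/4$\\
Truncated exponential & $e^{-s}$ on $[0,b)$ & $e^{-b}$\\
Exponential & $e^{-s}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

For one kernel with Laplace transform $\widetilde H$, equation \eqref{eq:renewal} is equivalent to
\begin{equation}\label{eq:laplace}
\frac1{\widetilde H(\lambda)}=1+\frac\lambda{H(0)}+\int(1-e^{-\lambda s})\,\nu(ds).
\end{equation}
This is Kingman's representation of the standard $p$-function $H/H(0)$. Every positive,
continuous, nonincreasing, log-convex function equal to $1$ at zero is a standard $p$-function
\citep{kingman1972}. So the power laws $H(s)\propto(1+s)^{-\alpha}$ with $\alpha>2$ are Hannan
consistent, as are finite mixtures of exponentials.

\subsection{A Consistent Family of Inconsistent Kernels}

Consider the Markov chain $1\to2\to3\to1$ with unit jump rates, killed at unit rate in state $1$.
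Its survival functions satisfy
\[
p_1'=p_2-2p_1,\qquad p_2'=p_3-p_2,\qquad p_3'=p_1-p_3 .
\]
The kernels $p_1/3$, $p_2/5$, $p_3/4$ solve \eqref{eq:renewal} with $\nu_{12}=5\delta_0$,
$\nu_{23}=4\delta_0$, $\nu_{31}=3\delta_0$, and all other measures zero. With $u=\lambda+1$, the
reciprocal Laplace transforms of $p_1,p_2,p_3$ are
\[
u-\frac{u+1}{u^2+u+1},\qquad u-1+\frac1{u^2+2u+2},\qquad u-1+\frac u{(u+1)^2}.
\]
In \eqref{eq:laplace}, the first would force the density of $\nu$ to be a damped sinusoid. The
other two would force $\nu$ to have a negative Laplace transform. So each kernel alone has linear
worst-case regret, while a constant mixture of the three experts has sublinear regret.

\section{Concluding Remarks}

The limiting worst-case regret of a two-level rolling strategy is determined by the shapes of its
kernels. It equals $D(\cH)$, constant weights attain it, and it vanishes exactly when the family
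contains a renewal family. To obtain a guarantee against all portfolios from a guarantee against
experts, it suffices to add one exponentially weighted expert of the form \eqref{eq:expert}.

The exact constant is a worst case over the number of assets, and we do not determine it for a
fixed small $m$. Nor do we claim that the lower-order terms in \eqref{eq:upper} are optimal. It
also remains open to classify the families of general kernels whose averages admit a no-regret
rule of the kind considered in Theorem~\ref{thm:readout}.

\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system and has not been independently
refereed.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Distinct kernels are not proportional. The Cauchy--Schwarz inequality therefore gives
$\langle H_j,H_i\rangle/\|H_i\|_2<\|H_j\|_2$ for $i\ne j$. For $\eta>0$, put
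\[
\psi_i(s):=\frac1{\eta\|H_i\|_2}\int_s^{s+\eta}H_i+\eta e^{-s}.
\]
This function is continuous and decreases strictly to zero. As $\eta\downarrow0$, it converges
boundedly and pointwise to $H_i/\|H_i\|_2$. Thus $A_j\psi_i(0)<A_j\psi_j(0)$ for $i\ne j$ and small
$\eta$. Monotonicity gives \eqref{eq:feasible}. Finally, multiply all the $\psi_i$ by one small
positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}]
Theorem~\ref{thm:main}(ii) gives (a)$\Rightarrow$(b). Theorem~\ref{thm:main}(i), with the stated
$N$, gives (b)$\Rightarrow$(a) and the final bound.

\emph{(c)$\Rightarrow$(b).} Let $z\in\cZ$, and choose $i\in\mathcal S$ with the largest
$\theta_i=\theta_i(z)$. The function $A_iz_i$ is maximal at zero, so \eqref{eq:deriv} gives
$z_i(0)\ge\int z_i\,dF_i$. By \eqref{eq:renewal},
\[
\int z_i\,dF_i=\theta_i+\sum_{j\in\mathcal S}\int\big(\theta_i-A_jz_i(s)\big)\,\nu_{ij}(ds)
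\ge\theta_i,
\]
because $A_jz_i(s)\le\theta_j\le\theta_i$. Hence $\max_iz_i(0)\ge\min_j\theta_j$, and $D(\cH)=0$.

\emph{(b)$\Rightarrow$(c).} Replace $\cH$ by a minimal nonempty subfamily with zero defect, and
take $\bm\pi,\q^*$ from \eqref{eq:dual} for this subfamily. By Theorem~\ref{thm:main}(i), the
kernels in the support of $\q^*$ form a Hannan consistent family. That family has zero defect, by
(a)$\Rightarrow$(b). Minimality now gives $q_i^*>0$ for every $i$.

Let $\mathcal K:=\{1,\dots,n\}^2\times[0,\infty]$. Define a linear map
$\Gamma:C[0,\infty]^n\to C(\mathcal K)$ by
\[
(\Gamma z)_{ij}(s):=\theta_j(z)-A_jz_i(s)\quad(i\ne j),\qquad
(\Gamma z)_{ii}(s):=\frac{\theta_i(z)-A_iz_i(s)}{\min\{1,s\}}.
\]
By \eqref{eq:deriv}, the second expression extends continuously to $s=0$, with value
$H_i(0)[z_i(0)-\int z_i\,dF_i]$. Also define
\[
\Lambda z:=\sum_iq_i^*z_i(0)-\sum_j\pi_j\theta_j(z).
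\]
If $\Gamma z\ge0$, then $\frac12+\eta z\in\cZ$ for small $\eta>0$, and \eqref{eq:dual} gives
$\Lambda z\ge0$. In particular, $\Lambda$ vanishes on the null space of $\Gamma$. So it induces a
positive linear functional on the range of $\Gamma$.

By Lemma~\ref{lem:strict}, this range contains the strictly positive function $\Gamma\psi$. The
M.~Riesz extension theorem says that a positive functional on such a subspace of $C(\mathcal K)$
extends to a positive functional on the whole space. By the Riesz representation theorem, there
are finite nonnegative measures $\sigma_{ij}$ on $[0,\infty]$ with
$\Lambda z=\sum_{i,j}\int(\Gamma z)_{ij}\,d\sigma_{ij}$.

Take $z_i=f$ and all other components zero. Writing $|\sigma|$ for total mass, we obtain
\begin{align*}
q_i^*f(0)-\pi_iA_if(0)
={}&\sum_{k\ne i}|\sigma_{ki}|\,A_if(0)-\sum_{j\ne i}\int A_jf(s)\,\sigma_{ij}(ds)\\
&+\int_{(0,\infty]}\frac{A_if(0)-A_if(s)}{\min\{1,s\}}\,\sigma_{ii}(ds)
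+\sigma_{ii}(\{0\})H_i(0)\Big[f(0)-\int f\,dF_i\Big].
\end{align*}
This holds for every $f\in C[0,\infty]$. By \eqref{eq:shift}, it is an identity between finite
signed measures on $[0,\infty]$. The functional $f\mapsto A_jf(s)$ has density $H_j^s$ when
$s<\infty$, and is the unit mass at infinity when $s=\infty$.

Comparing atoms at infinity gives $\sigma_{ij}(\{\infty\})=0$ for all $j$. Comparing atoms at zero
gives $\sigma_{ii}(\{0\})H_i(0)=q_i^*$. Put $\nu_{ij}:=\sigma_{ij}/q_i^*$ for $j\ne i$, and
$\nu_{ii}(ds):=\sigma_{ii}(ds)/(q_i^*\min\{1,s\})$ on $(0,\infty)$. The rest of the identity says
that $F_i$ has the density
\[
\kappa_iH_i+\sum_j\int(H_i-H_j^s)\,\nu_{ij}(ds)
\]
for some constant $\kappa_i$. Each $H_i-H_j^s$ has integral zero. Comparing total masses gives
$\kappa_i=1$, which is \eqref{eq:renewal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $H_i$ belong to a renewal family. It is absolutely continuous, since $F_i$ has a density. Fix
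$u_0>0$ with $H_i(u_0)>0$, and evaluate \eqref{eq:renewal} at almost every $u>u_0$. The terms with
$j=i$ and $s\le u_0$ are nonpositive, because $H_i(u)\le H_i(u-s)$. The remaining measures have
finite total mass, and their integrands are at most $H_i(u)$. Thus $-H_i'\le C'H_i$ on
$(u_0,\infty)$ for some $C'$. It follows that $H_i(u)\ge H_i(u_0)e^{-C'u}$ for all $u\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We drop the index. For $z\in\cZ$, equation \eqref{eq:deriv} gives $z(0)\ge\int z\,dF$. Hence
$\theta(z)-z(0)\le\int zH-\int z\,dF$. The upper bound follows since $0\le z\le1$.

For the lower bound, let $f$ equal $1$ on $[0,b]$, vanish outside $(-\eta,b+\eta)$, and be linear
in between. By \eqref{eq:deriv}, $Af$ is differentiable on $\R$, nondecreasing on
$(-\infty,-\eta]$, and nonincreasing on $[0,\infty)$. It therefore has a global maximum at some
$s^*\in[-\eta,0]$. Then $z:=f(s^*+\cdot)$ lies in $\cZ$, and $(Af)'(s^*)=0$. Consequently,
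\[
\theta(z)\ge Af(0)\ge\int_0^bH,\qquad
z(0)=\int z\,dF\le1-\frac{H(b+2\eta)}{H(0)}.
\]
Letting $\eta\downarrow0$ gives the lower bound.

Suppose $H$ is log-concave. On the interior of its support, $F$ has a density whose ratio to $H$
is nondecreasing. Any remaining mass of $F$ sits at the right endpoint. So the signed measure
$H(s)\,ds-F(ds)$ is nonnegative on an initial interval and nonpositive afterwards. The supremum
over Borel sets then equals the supremum over intervals $[0,b]$, which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Each window will be drawn to an asset whose run of good returns has just ended.

Put $M:=\lceil5n/\eps\rceil\le6n/\eps$ and $\lambda:=1-1/M$. Sort $\mathcal N$, and cut the list
between consecutive sizes $j<j'$ whenever $j<\lambda^3j'$. This gives groups $k=1,\dots,r$. Let
group $k$ have $n_k$ members, with smallest member $s_k$ and largest member $l_k$. Define
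\[
d_k:=\lceil s_k/M\rceil,\qquad p_k:=s_k-d_k+1\in[\lambda s_k,s_k],\qquad
b_1:=1,\qquad b_{k+1}:=\lambda b_kp_k/l_k .
\]
We have $s_k\ge\lambda^{3(n_k-1)}l_k$ for each $k$, and $l_k<\lambda^3s_{k+1}$ for $k<r$. Hence the
$b_k$ decrease, and
\begin{equation}\label{eq:levels}
b_{r+1}\ge\lambda^{3n}\ge1-\frac{3n}M\ge\frac12,\qquad l_k\le2p_k,\qquad
b_kp_k\le\lambda b_{k+1}p_{k+1}\quad(k<r).
\end{equation}

Give group $k$ its own $3M$ assets. Every $d_k$ periods, the next of these assets in cyclic order
starts a \emph{pulse}: it returns $b_k$ for $p_k$ periods. Outside its pulses it returns zero. Its
cycle has length $3Md_k\ge3p_k$, so its pulses are separated by at least $2p_k$ zeros. Add an asset
with constant return $b_{r+1}$. This uses at most $3Mn+1\le m$ assets. The others return zero.

Fix $t>\max\mathcal N$ and a window $j$ in group $k$. Some pulse of group $k$ ended in one of the
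last $d_k$ periods. It lies entirely in the window, since $d_k+p_k-1=s_k\le j$. Thus the largest
rolling mean is at least $\theta:=b_kp_k/j$, and $\lambda\theta\ge b_{k+1}\ge1/2$. Now consider an
asset with positive return at time $t$. There are three cases.
\begin{itemize}
\item It is the constant asset or belongs to a later group. Its rolling mean is at most
$b_{k+1}\le\lambda\theta$.
\item It belongs to an earlier group $k'$. If the window meets at most one pulse, its rolling mean
is at most $b_{k'}p_{k'}/j\le\lambda\theta$, by \eqref{eq:levels}. If the window meets $v\ge2$
pulses, it contains at least $2(v-1)p_{k'}\ge vp_{k'}$ zeros. The mean is then at most
$1/2\le\lambda\theta$.
\item It belongs to group $k$. Since $j\le2p_k$, the window does not reach its previous pulse. Its
rolling mean is $\theta(1-e/p_k)$, where $e\ge1$ counts the periods left in its current pulse,
including $t$.
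\end{itemize}

Call $t$ exceptional if, for some $k$, a pulse of group $k$ has $1\le e<p_k/M^2$. For each group,
such times have density at most $p_k/(M^2d_k)\le1/M$. So exceptional times have density at most
$n/M$. At any other time, every asset with positive return trails the largest rolling mean by at
least $\theta/M^2\ge1/(2M^2)$, for every window. Each $\gamma$-greedy expert then earns at most
$2\gamma M^2\le n/M$.

The long-run average return of any aggregation is therefore at most $2n/M$. Its regret against the
constant asset is at least $1-5n/M\ge1-\eps$ per period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
\emph{Upper bound.} A constant portfolio gives $V\le1$. For the other bound, extend the returns by
zero outside $[1,T]$. Start a copy of Hedge at every integer time, and run it for $JN$ periods
with learning rate $\eta/N$. Each copy has regret at most $N(\log m)/\eta+\eta J/8$
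\citep[Theorem~2.2]{cesa2006}. Summing over starting times shows that the average of the $JN$
active copies has regret at most $(\log m)/(\eta J)+\eta/(8N)+o(1)$ per period, before costs.

Now replace each copy's history, of length $k\in\{0,\dots,JN-1\}$, by the last
$(\lfloor k/N\rfloor+1)N$ periods. The resulting rule is
\[
\hw(t)=\frac1J\sum_{j=1}^J\operatorname{softmax}\big(\eta j\,\hmu_j(t)\big).
\]
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the replacement costs at most $\eta$
per period, and the turnover is at most $\eta/N$ per period after the first. Hence
$V\le(\log m)/(\eta J)+3\eta$. Take $\eta=\sqrt{(\log m)/J}$.

\emph{Lower bound.} We use aliasing: when prices are sampled every $N$ periods, a fast backward
oscillation looks like a slow forward one. Extra windows can only help, so we may assume $J\ge32$,
at the cost of a constant factor. Put
\[
k:=4J,\qquad Q(s):=\operatorname{dist}(s,k\mathbb Z),\qquad
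d:=\Big\lfloor\min\Big\{\frac k2,\sqrt{\frac{k\log m}{24}}\Big\}\Big\rfloor\ge1 .
\]
For each asset $a$, independently, let
\[
P_a(\tau):=\sum_{l=1}^kQ(\varphi_{a,l}+v_{a,l}\tau).
\]
The $\varphi_{a,l}$ are independent and uniform modulo $k$. One uniformly chosen index, called the
fast index, has $v_{a,l}=1-k$. All other indices have $v_{a,l}=1$.

One uniformly chosen asset $a^*$ is modified. Its terms in a uniformly chosen $d$-element set $I$
are replaced by $\tau$, and its fast index is uniform outside $I$. Define
\[
y_a(t):=\frac12+\frac N{4k}\Big[P_a\Big(\frac{t+1}N\Big)-P_a\Big(\frac tN\Big)\Big].
\]
Each $P_a$ is $2k$-Lipschitz, so $y_a(t)\in[0,1]$. Since $Q$ is bounded, the average return of
$a^*$ tends to $\frac12+\frac d{4k}$, uniformly over the random choices.

Fix $t>JN$, and put $\vartheta_{a,l}:=\varphi_{a,l}+v_{a,l}t/N$ modulo $k$. These phases are
independent and uniform, and they are independent of $a^*$, $I$, and the fast indices. The $j$th
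rolling mean of asset $a$ is determined by $P_a(t/N)-P_a(t/N-j)$. Since
$v_{a,l}\equiv1\pmod k$, an unmodified term contributes $Q(\vartheta_{a,l})-Q(\vartheta_{a,l}-j)$
to this difference, whether or not it is fast. A modified term contributes $j$. Thus $\hw(t)$ is a
function of $\mathcal F:=(a^*,I,\vartheta)$, and the fast indices remain uniform given
$\mathcal F$.

Outside an $\mathcal F$-measurable event of probability at most $4mk/N$, no phase is within $k/N$
of a corner of $Q$. An unmodified term then has increment $v_{a,l}Q'(\vartheta_{a,l})/N$ in period
$t$. Averaging over the fast index gives
\[
\E[y_a(t)\mid\mathcal F]=\frac12\quad(a\ne a^*),\qquad
\E[y_{a^*}(t)\mid\mathcal F]=\frac12+\frac d{4k}(1-\xi).
\]
Here $\xi$ is the average of the $k-d$ independent signs $Q'(\vartheta_{a^*,l})$, $l\notin I$. So
$\E|\xi|\le(k-d)^{-1/2}\le1/8$, and
\begin{equation}\label{eq:gain}
\E\big[\hw(t)^\top\y(t)\big]\le\frac12+\frac d{4k}\Big(\E\,\widehat w_{a^*}(t)+\frac18\Big)
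+\frac{4mk}N .
\end{equation}

It remains to bound $\E\,\widehat w_{a^*}(t)$. An unmodified term with phase in $[J,2J]$
contributes $j$ for every $j\le J$, exactly as a modified term does. This event has probability
$1/4$. Given $a^*=a$, the rolling means therefore have the same law as in a market with no
modified terms, in which the phases of asset $a$ have density
\[
L_a:=\binom kd^{-1}\sum_{|I|=d}\ \prod_{l\in I}4\cdot\mathbf 1\{\vartheta_{a,l}\in[J,2J]\}
\]
with respect to the uniform law. Write $\E_0$ for expectation with no modified terms and uniform
phases. For independent uniform $d$-element sets $I$ and $I'$,
\[
\E_0L_a^2=\E\,4^{|I\cap I'|}\le\sum_{i=0}^d\binom di3^i\Big(\frac dk\Big)^i
\le e^{3d^2/k}\le m^{1/8}.
\]
Since $\|\hw(t)\|_2\le1$, the Cauchy--Schwarz inequality gives
\[
\E\,\widehat w_{a^*}(t)=\frac1m+\frac1m\,\E_0\sum_a\widehat w_a(t)(L_a-1)
\le\frac1m+\sqrt{\frac{m^{1/8}-1}m}\le\frac34 .
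\]
The last step uses $\max_{x\ge1}(x^{1/8}-1)/x=\frac17(\frac78)^8<\frac1{16}$.

By \eqref{eq:gain}, the expected regret per period against $a^*$ is asymptotically at least
$d/(32k)-4mk/N$, uniformly over rules. For $N\ge256mk^2$, this is at least $d/(64k)$. The latter is
at least an absolute constant times $\min\{1,\sqrt{(\log m)/J}\}$.
\end{proof}

\end{document}
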